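\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\uu}{\underline{\mathbf{u}}}
\newcommand{\uv}{\underline{\mathbf{v}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Nin}{{N_{\mathrm{in}}}}
\newcommand{\Win}{W^{\mathrm{in}}}

\title{On short proofs and sharp dimension bounds for pullback attractors in recurrent neural networks}
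\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The states that a driven recurrent neural network approaches after a long washout form its pullback attractor. Fadera has stated that the box-counting dimension of this set is at most that of the space of inputs. This bound is false at its stated strength, already for one $\tanh$ neuron. We determine the exact range of constants for which it is true, and prove it there by iterating one Lipschitz inequality and counting. If the network contracts at rate $\mu<1$ and is driven by a $C$-bi-Lipschitz homeomorphism of $U$, the dimension is at most $\frac{1+\gamma}{2}\dim_B U$, where $\gamma=\max\{1,\log C/\log(1/\mu)\}$. The factor is optimal for every $\mu$ and $C$. We also reduce Fadera's second main theorem, that periodic inputs produce an attractor of full dimension, to a single application of the inverse function theorem, and show that its rank condition holds for almost every contracting echo state network.
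\end{abstract}

\section{Introduction}\label{sec:intro}
A reservoir computer is a recurrent neural network (RNN) in which only the readout is trained \cite{jaeger}. Its state obeys
\begin{equation}\label{eq:main}
\bx[n+1]=g(\bu[n+1],\bx[n]),
\end{equation}
where $g:U\times X\to X$ is continuous and $U\subseteq\R^{\Nin}$, $X\subseteq\R^{N_r}$ are compact. When the input sequences range over a set $\cV$, the readout is in effect fitted on the union $\cH_\cV$ of the corresponding fibres of the pullback attractor. It is therefore natural to ask how large $\cH_\cV$ is.

Fadera \cite{fadera} studies this question for $C^1$ maps $g$ that have the echo state property (ESP) and satisfy, for some $\eta,\mu>0$,
\begin{equation}\label{eq:lip}
\|g(u,x)-g(v,y)\|\le\eta\|u-v\|+\mu\|x-y\|\qquad(u,v\in U,\ x,y\in X).
\end{equation}
The principal result \cite[Corollary 3.2 and Theorem 3.4]{fadera} consists of the inequalities
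\begin{align}
\dim_B\cH_\cV&\le\dim_B(\cV,d^w),\tag{A}\label{eq:A}\\
\dim_B\cH_{\cV_{(U,\phi)}}&\le\dim_B U.\tag{B}\label{eq:B}
\end{align}
Here $d^w$ is a weighted metric on sequences, and $\cV_{(U,\phi)}$ is the set of orbits of a homeomorphism $\phi$ of $U$ such that $\phi$ and $\phi^{-1}$ are $C$-Lipschitz, $C>1$. Both are deduced from a quoted form of a theorem of Chepyzhov and Vishik. The second main result \cite[Theorem 3.7]{fadera} says that, under a contraction condition and a rank condition, $\cH_\cV$ has non-empty interior when $\cV$ consists of all $m$-periodic inputs.

Earlier work indicates that \eqref{eq:A} and \eqref{eq:B} need a condition on the rates. The map from the state of the drive to that of a contracting response is Lipschitz when $\mu C<1$, which gives \eqref{eq:B} in that case, but in general it is only H\"older continuous \cite{hoy,stark,acc}; see \cite[Theorems 3A and 4A]{rulkov}. Related results for reservoirs, including estimates in weighted norms, are in \cite{go,gho}. That a slowly contracting response can raise dimension is known for invariant tori \cite{kmy} and linear filters \cite{badii}, and has been observed in reservoirs \cite{carroll}. General bounds for nonautonomous attractors also place a rate-dependent factor in front of the dimension of the inputs \cite{clm}.

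In this paper we show that \eqref{eq:A} and \eqref{eq:B} are false as stated, so that no proof at that strength exists. We give a short proof for exactly those constants for which they hold for all systems:
\begin{equation}\label{eq:iff}
\text{\eqref{eq:A} holds}\iff \mu<1\text{ and }\liminf_{n\to\infty}w_n^{1/n}\ge\mu,
\qquad\qquad
\text{\eqref{eq:B} holds}\iff\mu C\le1.
\end{equation}
The proof needs no entropy theorem, differentiability, synchronisation map or delay embedding. Its two ingredients are old. Iterating \eqref{eq:lip} is the basis of the regularity results above, and counting inputs over a finite time window goes back to Vishik and Chepyzhov \cite{vc}. The step that we have not seen elsewhere is to sort orbits by their position at an intermediate time of the window. It gives the optimal factor $(1+\gamma)/2$ when $\mu C>1$, whereas the H\"older exponent $1/\gamma$ gives only $\gamma$. For the second main result we solve the periodicity equation for the input instead of the state. This is the classical linearisation argument for local controllability \cite{sontag}, and it makes contraction unnecessary.

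Section \ref{sec:back} fixes notation. Section \ref{ssec:upper} proves the upper bounds, and Section \ref{ssec:lower} proves the lower bound and checks its hypothesis for echo state networks (ESNs). Section \ref{sec:examples} gives the counterexamples that complete \eqref{eq:iff}; the proofs in Section \ref{sec:dim} do not depend on them. Section \ref{sec:disc} concludes.

\section{Background}\label{sec:back}
\subsection{Notation}
As in \cite{fadera}, $\|\cdot\|$ is the $\ell^1$ norm, although the upper bounds hold for any norms. We write $\|\cdot\|_2$ for the Euclidean norm and its operator norm, and $D_i$ for the derivative in the $i$th argument. A map on a compact set is $C^1$ if it is given as the restriction of a $C^1$ map on an open neighbourhood.

\subsection{The space of input sequences}
Let $\cU=U^{\Z}$ and let $\theta$ be the left shift. A decreasing sequence $(w_n)_{n\ge0}$ of positive weights tending to $0$ defines the metric
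\[
d^w(\bu,\bv)=\sup_{n\in\Z}w_{|n|}\|\bu[n]-\bv[n]\|,
\]
which induces the product topology. For a homeomorphism $\phi$ of $U$ we put $\cV_{(U,\phi)}=\{(\phi^n(u))_{n\in\Z}:u\in U\}$. The set of $m$-periodic sequences in $\cU$ is denoted by $\cP_m$.

\subsection{Entire solutions and pullback attraction}
An \emph{entire solution} for $\bu\in\cU$ is a sequence $\bx\in X^{\Z}$ satisfying \eqref{eq:main} for all $n\in\Z$. The ESP means that every $\bu$ has exactly one. Let $\Phi(n,\bu,x)$ be the state reached from $x$ under the inputs $\bu[1],\dots,\bu[n]$.

\begin{definition}[Pullback attractor]
The pullback attractor is the family of non-empty compact sets $\bA_\bu\subseteq X$ such that $\Phi(n,\bu,\bA_\bu)=\bA_{\theta^n\bu}$ for $n\ge0$, and such that each neighbourhood of $\bA_\bu$ contains $\Phi(n,\theta^{-n}\bu,X)$ for all large $n$.
\end{definition}

By compactness, the nested intersections $\bigcap_n\Phi(n,\theta^{-n}\bu,X)$ form such a family. Invariance extends each point of $\bA_\bu$ to an entire solution. Conversely, an entire solution has $\bx[0]\in\Phi(n,\theta^{-n}\bu,X)$ for all $n$, so $\bx[0]\in\bA_\bu$. For non-empty $\cV\subseteq\cU$ this gives the standard description
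\begin{equation}\label{eq:H}
\cH_\cV:=\bigcup_{\bu\in\cV}\bA_\bu=\{\bx[0]:\bx\text{ is an entire solution for some }\bu\in\cV\}.
\end{equation}

\section{Dimension of the pullback attractor}\label{sec:dim}
\begin{definition}[Box-counting dimension]
For a totally bounded metric space $Z$, let $N(Z,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover $Z$. Then $\dim_BZ=\limsup_{\varepsilon\to0}\log N(Z,\varepsilon)/\log(1/\varepsilon)$.
\end{definition}

Covering by balls gives the same value. Since $N(Z,\cdot)$ is monotone, any roughly geometric sequence of scales suffices:
\begin{equation}\label{eq:scales}
\dim_BZ=\limsup_{n\to\infty}\frac{\log N(Z,\varepsilon_n)}{n\log(1/\lambda)}\qquad\text{whenever }\varepsilon_n^{1/n}\to\lambda\in(0,1).
\end{equation}

\subsection{Upper bounds}\label{ssec:upper}
In this subsection we assume only that $g$ satisfies \eqref{eq:lip} with $\mu<1$. To know the present state to within about $\mu^n$, it is enough to know the input $k$ steps ago to within $\mu^{n-k}$.

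\begin{lemma}\label{lem:count}
Let $K>0$. Suppose that, for each $n$, the set $\cV$ is a union of $M_n$ classes such that any $\bu,\bv$ in the same class satisfy
\begin{equation}\label{eq:window}
\|\bu[-k]-\bv[-k]\|\le K\mu^{n-k}\qquad(0\le k<n).
\end{equation}
Then $\dim_B\cH_\cV\le\limsup_n\dfrac{\log M_n}{n\log(1/\mu)}$.
\end{lemma}

\begin{proof}
Let $\bx,\by$ be entire solutions for $\bu,\bv$ in the same class. Applying \eqref{eq:lip} $n$ times gives
\[
\|\bx[0]-\by[0]\|\le\eta\sum_{k=0}^{n-1}\mu^k\|\bu[-k]-\bv[-k]\|+\mu^n\diam X\le(\eta Kn+\diam X)\mu^n=:\varepsilon_n .
\]
Hence $N(\cH_\cV,\varepsilon_n)\le M_n$ by \eqref{eq:H}, and \eqref{eq:scales} applies with $\lambda=\mu$.
\end{proof}

Taking $\bu=\bv$ in the first inequality shows that the ESP is automatic here. We now prove \eqref{eq:A} and \eqref{eq:B}.

\begin{theorem}\label{thm:A}
If $\liminf_nw_n^{1/n}\ge\mu$, then $\dim_B\cH_\cV\le\dim_B(\cV,d^w)$ for every non-empty $\cV\subseteq\cU$.
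\end{theorem}

\begin{proof}
Fix $\kappa>1$ and choose $K$ with $1/w_k\le K\mu^{-\kappa k}$ for all $k$. If $d^w(\bu,\bv)\le\mu^{\kappa n}$, then $\|\bu[-k]-\bv[-k]\|\le K\mu^{\kappa(n-k)}$, which implies \eqref{eq:window}. Lemma \ref{lem:count} with $M_n=N(\cV,\mu^{\kappa n})$ gives $\dim_B\cH_\cV\le\kappa\dim_B(\cV,d^w)$. Let $\kappa\downarrow1$.
\end{proof}

In particular, for subexponential weights such as $w_n=1/(n+2)$, inequality \eqref{eq:A} holds whatever the value of $\mu<1$.

\begin{theorem}\label{thm:B}
Let $\phi$ and $\phi^{-1}$ be $C$-Lipschitz on $U$, where $C\ge1$, and put $\gamma=\max\{1,\log C/\log(1/\mu)\}$. Then
\[
\dim_B\cH_{\cV_{(U,\phi)}}\le\frac{1+\gamma}{2}\,\dim_BU .
\]
In particular, \eqref{eq:B} holds if $\mu C\le1$.
\end{theorem}

\begin{proof}
Put $\kappa=(1+\gamma)/2$, $\tau=n(\gamma-1)/(2\gamma)$ and $t=\lfloor\tau\rfloor$. Cover $U$ by $M_n=N(U,\mu^{\kappa n})$ sets of diameter at most $\mu^{\kappa n}$, and sort the orbits $\bu$ by the set containing $\bu[-t]$. Since $C\le\mu^{-\gamma}$, two orbits in the same class satisfy
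\[
\|\bu[-k]-\bv[-k]\|\le C^{|k-t|}\mu^{\kappa n}\le C\mu^{\kappa n-\gamma|k-\tau|}.
\]
The last exponent is concave in $k$, equals $n$ at $k=0$, and equals $0$ at $k=n$. It is therefore at least $n-k$ in between. So \eqref{eq:window} holds with $K=C$, and Lemma \ref{lem:count} gives the bound $\kappa\dim_BU$.
\end{proof}

\begin{remark}\label{rem:obs}
The proof uses only that $U$ is a compact metric space. Suppose the inputs are $\omega(\phi^n(v))$, where $\phi$ is a diffeomorphism of a compact Riemannian $d$-manifold and $\omega$ is any $C^1$ observation. Applying the theorem to $(v,x)\mapsto g(\omega(v),x)$ gives the bound $(1+\gamma)d/2$, which is $d$ when $\mu C\le1$. No genericity of $\omega$ is needed.
\end{remark}

\subsection{Lower bound for periodic input sequences}\label{ssec:lower}
We now drop \eqref{eq:lip} and assume that $g$ is $C^1$. For $\uu=(u_1,\dots,u_m)\in U^m$ let
\[
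F(\uu,x)=g(u_1,g(u_2,\dots,g(u_m,x)\dots)).
\]
This map is $C^1$ on a neighbourhood of $U^m\times X$. The two conditions of \cite[Theorem 3.7]{fadera} are:
\begin{itemize}
\item[\textbf{G1}] $\|D_2g\|_2<1$ on $U\times X$;
\item[\textbf{G2}] $F(\uv,z)=z$ and $D_1F(\uv,z)$ is surjective, for some $(\uv,z)\in U^m\times X$.
\end{itemize}
The proof there also takes an open neighbourhood of $\uv$ to lie in $U^m$. We make this explicit, and return to it in Remark \ref{rem:boundary}. Our only tool is the following form of the inverse function theorem: a $C^1$ map whose derivative at a point is surjective sends neighbourhoods of that point to neighbourhoods of its image.

\begin{theorem}\label{thm:C}
If \textup{\textbf{G2}} holds with $\uv\in\interior U^m$, then $\cH_{\cP_m}$ contains a neighbourhood of $z$. Hence $\dim_B\cH_{\cP_m}=\dim_B\cH_{\cU}=N_r$.
\end{theorem}

\begin{proof}
The map $T(\uu,x)=(F(\uu,x),x)$ sends $(\uv,z)$ to $(z,z)$, and its derivative
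$\left(\begin{smallmatrix}D_1F&D_2F\\0&I\end{smallmatrix}\right)$
is surjective there. So for every $x\in\R^{N_r}$ near $z$, both $(x,z)$ and $(x,x)$ are values of $T$ with first argument in $U^m$. The former gives $x\in F(U^m,z)\subseteq X$. The latter gives $F(\uu,x)=x$ for some $\uu\in U^m$. Repeating the inputs $u_m,\dots,u_1$ then produces a periodic entire solution through $x$, so $x\in\cH_{\cP_m}$ by \eqref{eq:H}.
\end{proof}

\begin{remark}\label{rem:boundary}
Neither \textbf{G1} nor the ESP was used. Under \textbf{G1}, the set $\cH_{\cP_m}$ has non-empty interior even if $\uv$ is only in the closure of $\interior U^m$. Indeed, choose $q<1$ and a closed Euclidean ball $B$ of radius $r$ about $z$ such that $\|D_2F\|_2\le q$ and $D_1F$ is surjective at $(\uu,x)$ for all $x\in B$ and all $\uu$ near $\uv$. Take such a $\uu\in\interior U^m$ with $\|F(\uu,z)-z\|_2\le(1-q)r$. Then $F(\uu,\cdot)$ contracts $B\cap X$ into itself, and Theorem \ref{thm:C} applies at its fixed point.

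Some restriction on $\uv$ is necessary. Let $U=[0,1]\cup\{2\}$, $X=[-1,1]$ and $g(u,x)=h(u)$, where $h$ is smooth, vanishes on $U$ and has $h'(2)=1$. Then \textbf{G1} and \textbf{G2} hold with $m=1$ and $\uv=2$, but $\cH_{\cU}=\{0\}$.
\end{remark}

\subsubsection{The rank condition for ESNs}
Let $g(u,x)=\tanh(Wx+\Win u)$ and $X=[-1,1]^{N_r}$, with weights in the convex open set $\Omega=\{(W,\Win):\|W\|_2<1\}$. Topological genericity of \textbf{G2} for $m=N_r$ is the subject of \cite[Section 3.2.1]{fadera}, where an almost sure statement is obtained only if $0\in U$. Analyticity gives both at once. For the related question of accessibility of such networks, see \cite{adp}.

\begin{theorem}\label{thm:esn}
Let $m\Nin\ge N_r$ and $u\in U$. Then \textup{\textbf{G2}} holds with $\uv=(u,\dots,u)$ on an open dense subset of $\Omega$ of full Lebesgue measure.
\end{theorem}

\begin{proof}
Let $z$ be the fixed point of the contraction $g(u,\cdot)$ and put $S=\diag(1-z_i^2)$. The diagonal entries of $S$ lie in $(0,1]$, so $I-SW$ is invertible. By the analytic implicit function theorem, $z$ and $S$ are real analytic on $\Omega$. The chain rule gives
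\[
D_1F(\uv,z)=\big[\,S\Win\mid(SW)S\Win\mid\cdots\mid(SW)^{m-1}S\Win\,\big].
\]
The determinant $Q$ of the first $N_r$ columns is thus analytic on $\Omega$. Let $e_j$ be the standard basis of $\R^{N_r}$, with $e_j=0$ for $j>N_r$. Take $\Win=[e_1\mid\cdots\mid e_{\Nin}]$ and $We_j=\frac12e_{j+\Nin}$. Whatever $S$ is, the $j$th column is then a positive multiple of $e_j$, so $Q\not\equiv0$. The zero set of a non-zero real analytic function on a connected open set is relatively closed and Lebesgue null \cite{mityagin}. Hence $\{Q\ne0\}$ is as required.
\end{proof}

\section{Counterexamples and sharpness}\label{sec:examples}
All the reservoirs below are smooth, satisfy \eqref{eq:lip} and have the ESP. The first three examples prove the ``only if'' parts of \eqref{eq:iff}.

\subsection{The echo state property does not suffice}\label{ssec:tanh}
Let $g(u,x)=\tanh(x+u)$ on $X=[-1,1]$, so that \eqref{eq:lip} holds with $\eta=1$ and any $\mu\ge1$. We have $|\tanh a-\tanh b|\le2\tanh(|a-b|/2)$. The supremum distance $\rho$ between two entire solutions for the same input therefore satisfies $\rho\le2\tanh(\rho/2)$. Thus $\rho=0$ and the ESP holds. Take
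\[
U=\{0\}\cup\{u_k:k\ge2\},\qquad u_k=\artanh(1/k)-1/k\in(0,k^{-3}],\qquad\phi=\mathrm{id}.
\]
Then $\cV=\cV_{(U,\phi)}$ consists of the constant sequences and, for every $w$, is a rescaled copy of $U$. The constant input $u_k$ has the constant solution $1/k$, so $\cH_\cV=\{0\}\cup\{1/k:k\ge2\}$. Since $N(U,k^{-3})\le k$ and $N(\cH_\cV,k^{-2})\ge k-1$,
\[
\dim_B(\cV,d^w)=\dim_BU\le\tfrac13<\tfrac12\le\dim_B\cH_\cV .
\]
So \eqref{eq:A} and \eqref{eq:B} fail for $\mu\ge1$, whatever $w$ and $C$ are. As the fibres are points, this also refutes the form in which the theorem of Chepyzhov and Vishik is quoted in \cite[Theorem 3.1]{fadera}. We make no claim against their original theorem.

\subsection{The factor in Theorem \ref{thm:B} is optimal}
For $0<\lambda<1$ put $\beta(\lambda)=\log2/\log(1/\lambda)$, and choose $p=p(\lambda)$ with $\delta:=\lambda^p/(1-\lambda^p)\le\frac12$. Let $P$ permute the coordinates of $\R^p$ cyclically, and let $e$ be the first basis vector. For a sequence $s=(s_k)_{k\ge0}$ of zeros and ones put
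\[
\pi_\lambda(s)=\sum_{k\ge0}s_k\lambda^kP^ke,
\]
and let $E_\lambda$ be the image of $\pi_\lambda$. If $s$ and $s'$ first differ at index $n$, then the coordinate of $\pi_\lambda(s)-\pi_\lambda(s')$ along $P^ne$ is within $\delta\lambda^n$ of $(s_n-s_n')\lambda^n$. Hence
\begin{equation}\label{eq:sep}
\tfrac12\lambda^n\le\|\pi_\lambda(s)-\pi_\lambda(s')\|\le\lambda^n/(1-\lambda).
\end{equation}
It follows that $N(E_\lambda,\varepsilon)\asymp\varepsilon^{-\beta(\lambda)}$, and so $\dim_B(E_\lambda\times E_\mu)=\beta(\lambda)+\beta(\mu)$ for $0<\mu<1$. On $\R^{p(\mu)}$, consider the linear reservoir
\[
r_\mu(u,x)=\mu Px+ue,\qquad|u|\le2,\quad\|x\|\le2/(1-\mu).
\]
It satisfies \eqref{eq:lip} with constant $\mu$, and its entire solution has $\bx[0]=\sum_{k\ge0}\bu[-k]\mu^kP^ke$.

Now let $\mu<1<\mu C$. We drive $r_\mu$ by a baker's map, a customary test case for such questions \cite{hoy,gh}. Put $\lambda=1/C$ and take $p(\lambda)$ so large that $C(1-2\delta)\ge1$. Two-sided binary sequences code the points of $U=E_\lambda\times E_\lambda$ by
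\[
(a,b)=\big(\pi_\lambda(s_1,s_2,\dots),\ \pi_\lambda(s_0,s_{-1},\dots)\big).
\]
The left shift becomes $\phi(a,b)=(CP^{-1}(a-s_1e),\ s_1e+\lambda Pb)$. Write $\Delta$ for the difference between the values of a quantity at two points. The first coordinate of $\Delta a$ is within $\delta$ of $\Delta s_1$, so $\|\Delta a-(\Delta s_1)e\|\le\|\Delta a\|-(1-2\delta)|\Delta s_1|$. Therefore
\[
\|\Delta\phi\|\le C\|\Delta a\|-C(1-2\delta)|\Delta s_1|+|\Delta s_1|+\lambda\|\Delta b\|\le C(\|\Delta a\|+\|\Delta b\|).
\]
Exchanging $a$ and $b$ conjugates $\phi$ to $\phi^{-1}$, so both maps are $C$-Lipschitz.

The conditions $s_0=0$ and $s_0=1$ split $E_\lambda$ into two disjoint compact sets. Choose a smooth compactly supported function $\chi$ with $\chi(b)=s_0$ on $E_\lambda$, and define
\[
g\big((a,b),(y,x)\big)=\big(a,\ r_\mu(\chi(b),x)\big),\qquad\|y\|\le1/(1-\lambda),\quad\|x\|\le2/(1-\mu).
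\]
This map satisfies \eqref{eq:lip} with constant $\mu$. Along the orbit of $(a,b)$, the entire solution at time $0$ is $(a,\pi_\mu(s_0,s_{-1},\dots))$. Thus $\cH_{\cV_{(U,\phi)}}=E_\lambda\times E_\mu$, and
\[
\frac{\dim_B\cH_{\cV_{(U,\phi)}}}{\dim_BU}=\frac{\beta(\lambda)+\beta(\mu)}{2\beta(\lambda)}=\frac{1+\gamma}{2}>1 .
\]
For instance, $C=4$ and $\mu=\frac12$ give an input set of dimension $1$ and an attractor of dimension $\frac32$. When $\mu C\le1$, the factor $1$ is attained by $g(u,x)=u$.

\subsection{The condition on the weights in Theorem \ref{thm:A} is necessary}
Suppose $\liminf_nw_n^{1/n}<\mu<1$. Choose $\alpha>0$, $\nu\in(0,\mu^{1+\alpha})$ and integers $n_1<n_2<\cdots$ with $w_{n_j}\le\nu^{n_j}$ and $n_{j+1}/n_j\to\infty$. Let $J$ be the set of integers in $\bigcup_j[n_j,(1+\alpha)n_j]$. The number $L_j$ of elements of $J$ up to $(1+\alpha)n_j$ satisfies $L_j\sim\alpha n_j$. Take $U=\{0,1\}$, $g=r_\mu$ and
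\[
\cV=\{\bu\in\cU:\bu[-k]=0\text{ for all }k\in\Z\setminus J\}.
\]
Fixing the first $L_j$ free entries leaves a set of diameter at most $w_{n_{j+1}}$. So $N(\cV,\varepsilon)\le2^{L_j}$ for $w_{n_{j+1}}\le\varepsilon<w_{n_j}$. By \eqref{eq:sep}, $\cH_\cV$ contains $2^{L_j}$ points at mutual distances at least $\frac12\mu^{(1+\alpha)n_j}$. Hence
\[
\dim_B(\cV,d^w)\le\alpha\,\beta(\nu)<\alpha\,\beta(\mu^{1+\alpha})\le\dim_B\cH_\cV .
\]

\subsection{Smooth systems with generic observations}
Restricting to generic observations of a smooth system, as in the abstract of \cite{fadera}, does not restore the bound. Choose smooth $2$-periodic functions $f:\R\to\R$ and $\chi:\R\to[0,1]$ with
\[
f(b)=(17b-15j)/4,\qquad\chi(b)=j\qquad\text{for }b\in[j,j+\tfrac23],\ j\in\{0,1\}.
\]
Then $\phi(a,b)=(b,f(b)-a)$ is a diffeomorphism of the torus $(\R/2\Z)^2$. Let $\frac12\le\mu<1$. Drive $r_\mu$ by the observation $\omega(a,b)=\chi(b)+\psi(a,b)$, where $|\psi|\le1$ and $\psi$ has Lipschitz constant at most $(1-\mu)/72$. These observations contain a $C^1$-open set. We show that each of them gives an attractor of dimension at least $\beta(\mu)$.

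Given a binary sequence $(s_i)_{i\ge0}$, set $s_i=0$ for $i<0$ and $c_k=\sum_i4^{-|i-k|}s_i$. Then $c_k\in[s_k,s_k+\frac23]$ and $c_{k-1}+c_{k+1}=(17c_k-15s_k)/4=f(c_k)$. The points $z_k=(c_{k+1},c_k)$ thus satisfy $z_k=\phi^{-k}(z_0)$ and $\omega(z_k)=s_k+\psi(z_k)$. So the attractor contains
\[
x(s)=\pi_\mu(s)+\sum_{k\ge0}\psi(z_k)\mu^kP^ke .
\]
If $s$ and $s'$ first differ at index $n$, then $|\Delta c_k|\le\frac53\min\{1,4^{k-n}\}$, and hence $\|\Delta z_k\|\le9\min\{1,4^{k-n}\}$. The sum in $x(s)$ therefore changes by at most
\[
\frac{1-\mu}{8}\,\mu^n\Big(\sum_{j\ge1}(4\mu)^{-j}+\frac1{1-\mu}\Big)\le\frac{\mu^n}{4}.
\]
By \eqref{eq:sep}, $\|x(s)-x(s')\|\ge\mu^n/4$. For every $n$ the attractor thus contains $2^n$ points more than $\mu^n/4$ apart, which proves the claim. The driving system is a fixed surface diffeomorphism, whereas $\beta(0.9)>6$ and $\beta(\mu)\to\infty$ as $\mu\to1$.

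\section{Discussion and conclusions}\label{sec:disc}
Both dimension estimates follow directly from the description \eqref{eq:H} of the attractor by entire solutions. The upper bound comes from comparing two such solutions over a finite window, and the lower bound from choosing an input that closes a solution into a cycle. By Theorem \ref{thm:B}, the qualitative conclusion of \cite{fadera} survives for contracting reservoirs: the dimension of the driven dynamics has a bound that does not involve the number of neurons. That bound must, however, involve the rate at which the reservoir forgets.

The conditions in \eqref{eq:iff} concern the worst case among systems with given constants. A particular network may satisfy \eqref{eq:B} when $\mu C>1$, so our examples do not conflict with the numerical estimates in \cite{fadera}. We have not determined the dimension for a typical ESN driven by a given chaotic system in that regime.

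\begin{thebibliography}{99}
\bibitem{acc} V. Afraimovich, J.-R. Chazottes and A. Cordonet. Synchronization in directionally coupled systems: some rigorous results. \emph{Discrete Contin. Dyn. Syst. Ser. B}, 1:421--442, 2001.
\bibitem{adp} F. Albertini and P. Dai Pra. Forward accessibility for recurrent neural networks. \emph{IEEE Trans. Automat. Control}, 40:1962--1968, 1995.
\bibitem{badii} R. Badii et al. Dimension increase in filtered chaotic signals. \emph{Phys. Rev. Lett.}, 60:979--982, 1988.
\bibitem{carroll} T. L. Carroll. Dimension of reservoir computers. \emph{Chaos}, 30:013102, 2020.
\bibitem{clm} A. N. Carvalho, J. A. Langa and R. O. Moura. Finite fractal dimension of uniform attractors for non-autonomous dynamical systems with infinite-dimensional symbol space. \emph{J. Nonlinear Sci.}, 35:70, 2025.
\bibitem{fadera} M. Fadera. On the dimension of pullback attractors in recurrent neural networks. arXiv:2501.11357, 2025.
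\bibitem{gho} L. Grigoryeva, A. Hart and J.-P. Ortega. Chaos on compact manifolds: differentiable synchronizations beyond the Takens theorem. \emph{Phys. Rev. E}, 103:062204, 2021.
\bibitem{go} L. Grigoryeva and J.-P. Ortega. Differentiable reservoir computing. \emph{J. Mach. Learn. Res.}, 20, 2019. arXiv:1902.06094.
\bibitem{gh} M. Gr\"oger and B. R. Hunt. Coupled skinny baker's maps and the Kaplan--Yorke conjecture. \emph{Nonlinearity}, 26, 2013. arXiv:1303.0030.
\bibitem{hoy} B. R. Hunt, E. Ott and J. A. Yorke. Differentiable generalized synchronization of chaos. \emph{Phys. Rev. E}, 55:4029--4034, 1997.
\bibitem{jaeger} H. Jaeger. The ``echo state'' approach to analysing and training recurrent neural networks. GMD Report 148, 2001.
\bibitem{kmy} J. L. Kaplan, J. Mallet-Paret and J. A. Yorke. The Lyapunov dimension of a nowhere differentiable attracting torus. \emph{Ergodic Theory Dynam. Systems}, 4:261--281, 1984.
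\bibitem{mityagin} B. S. Mityagin. The zero set of a real analytic function. \emph{Math. Notes}, 107:529--530, 2020.
\bibitem{rulkov} N. F. Rulkov, V. S. Afraimovich, C. T. Lewis, J.-R. Chazottes and A. Cordonet. Multivalued mappings in generalized chaos synchronization. \emph{Phys. Rev. E}, 64:016217, 2001. arXiv:nlin/0106013.
\bibitem{sontag} E. D. Sontag. \emph{Mathematical Control Theory}. Springer, second edition, 1998.
\bibitem{stark} J. Stark. Invariant graphs for forced systems. \emph{Physica D}, 109:163--179, 1997.
\bibitem{vc} M. I. Vishik and V. V. Chepyzhov. Kolmogorov $\varepsilon$-entropy estimates for the uniform attractors of non-autonomous reaction-diffusion systems. \emph{Sb. Math.}, 189:235--263, 1998.
\end{thebibliography}

\end{document}
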